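\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\hd}[2]{\medskip\noindent\textbf{\textit{#1} #2:}}
\newcommand{\pf}{\smallskip\noindent\textbf{\textit{Proof:}} }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Resilient Containment Control With Nonlinear Sensors: Exact Smoothness Thresholds for Unbounded Injections Into Every Sensor and Actuator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An attacker who injects false data into all sensors and actuators of a linear multi-agent system (MAS) can steer it without changing its measurements. Resilient containment designs therefore trust some sensors, or require the sensor injections to be correlated or slowly varying. In this paper, we determine when containment is possible with no trusted sensor or actuator and no correlation. The followers are known, heterogeneous, controllable linear systems with real-analytic sensors and intact communication. The injections are additive and grow within any prescribed envelope. The answer depends on the H\"older exponent $\gamma$ of the sensor attack and on one integer $\rho^*$, possibly infinite, determined by the dynamics and the sensor nonlinearity. A distributed protocol achieves exact asymptotic containment against an omniscient attacker if $\gamma>\rho^*$, and almost surely against an attacker with any positive reaction delay if $\gamma>\rho^*-1/2$. The protocol uses unbounded inputs and sampling rates. It requires a stated degree of smoothness of the actuator attack, and none for quadratic sensors with $\gamma\le1$. Both thresholds are exact: at or below them, for all sufficiently large envelopes, not even a centralized randomized protocol guarantees a uniform ultimate bound. In this sense, secret randomization is worth exactly half a derivative. Linear sensors never suffice, whereas one suitable scalar quadratic sensor per follower defeats delayed attacks that are merely measurable.
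\end{abstract}

\begin{IEEEkeywords}
Attack-resilient control, containment, fundamental limits, heterogeneous MAS, randomized probing, unbounded attacks.
\end{IEEEkeywords}

\section{Introduction}

Containment control drives a group of followers into the convex hull of several leaders by local interaction \cite{hag}. Each follower depends on its sensors to learn where it is and on its actuators to move. An adversary can inject false data into both, and has no reason to keep the injections bounded or to spare any agent. It is therefore important to know whether containment can survive when none of these channels is trusted.

One approach identifies the corrupted channels by redundancy. It has exact solvability conditions, which limit the number of attacked channels \cite{pas,sho}. A second approach allows attacks on all agents and compensates for them. Feng and Hu \cite{feng} consider unbounded sensor attacks with bounded derivatives, with intact actuators. Zuo, Zhang, and Wang \cite{zuo} consider unbounded attacks on all sensors and actuators. They assume that neighboring sensor attacks differ by bounded signals and that all attacks have bounded derivatives, and they leave general unbounded attacks as an open problem. Later designs admit exponentially growing attacks on inputs and observers \cite{eu}, or actuator attacks correlated with states and inputs \cite{nem}, but they use uncorrupted measurements.

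The main obstacle is the covert attack \cite{smith}, in which the sensor injection cancels the effect of the actuator injection. In a linear system, this cancellation needs no knowledge of the control input, so it also survives a private watermark \cite{sat}. Moving target defenses expose it by adding secret time-varying dynamics or sensor nonlinearities \cite{gri}, with the aim of detection and isolation. Many sensors, however, are already nonlinear: power meters and range sensors are examples. We are not aware of a result that determines when a fixed, publicly known nonlinearity permits \emph{control} with all channels under attack.

This paper gives such a result for the agents of \cite{zuo}, assumed controllable and equipped with real-analytic sensors. Communication is intact, as in \cite{zuo}. The attacks are additive, need not be correlated, and obey an arbitrary known growth envelope up to unknown constants. We associate with the network a critical depth $\rho^*\in\{0,1,\dots,\infty\}$ and compare it with the H\"older exponent $\gamma$ of the sensor attack. The contributions are as follows.

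$\bullet$ We construct a distributed protocol whose containment error tends to zero. It is deterministic and defeats omniscient attackers when $\gamma>\rho^*$. A randomized version defeats attackers with any positive reaction delay when $\gamma>\rho^*-1/2$ (Theorem 1). The actuator attack may be merely measurable for quadratic sensors with $\gamma\le1$. Finitely many derivatives suffice for polynomial sensors, and infinitely many suffice in general. Inputs and sampling rates are not bounded.

$\bullet$ We prove that both thresholds are exact, including their endpoints. If the relevant inequality fails and the envelope is large enough, no causal protocol guarantees a uniform ultimate bound (Theorem 2). For polynomial sensors, an exponential envelope is large enough.

$\bullet$ We reduce the computation of $\rho^*$ to a rank test for quadratic sensors. Linear sensors have $\rho^*=\infty$, one suitable scalar quadratic sensor per follower gives $\rho^*=0$, and every intermediate value occurs.

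Several ingredients are known. Signal injection was used to create virtual measurements in \cite{com}, and to stabilize a plant from the values of a Lyapunov function in \cite{sch}. Random perturbations were used to average out arbitrary independent noise in \cite{gra}. The gain of one half has a classical analogue in Monte Carlo quadrature \cite{bak}. The scaling of short state transfers goes back to \cite{sei}, and our rank test is strong detectability \cite{hau} of a virtual output. What is new is the exact solvability criterion for the closed loop, with a converse that covers all protocols.

Section II states the problem. Section III gives the controller and proves the two theorems. Section IV computes the thresholds in examples, and Section V concludes.

\section{Preliminaries and Problem Statement}

This section fixes the notation and then describes the agents, the attacks, and the objective.

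\subsection{Notations and Graph Theory}

Notations: $\|\cdot\|$ denotes the Euclidean or induced norm, $\im B$ the range of $B$, and $Dh$ the Jacobian of $h$. Real subspaces are complexified when complex vectors are used. For a function $f$ on an interval $I$, $\|f\|_{0,I}$ is its supremum norm. For noninteger $\alpha>0$, $\|f\|_{\alpha,I}$ is the H\"older norm: the largest supremum norm of $f,\dots,f^{(\lfloor\alpha\rfloor)}$, plus the H\"older seminorm of $f^{(\lfloor\alpha\rfloor)}$ with exponent $\alpha-\lfloor\alpha\rfloor$. Let $\nabla_\tau f(t)=f(t)-f(t-\tau)$. For these $\alpha$ and for $\alpha=0$, with $r=\lceil\alpha\rceil$,
\begin{equation}
\|\nabla_\tau^r f(t)\|\le\tau^\alpha\|f\|_{\alpha,I}\quad\text{if }[t-r\tau,t]\subset I.
\label{diff}
\end{equation}

Graph theory: A fixed digraph $\mathscr G$ connects a set $\mathscr F$ of $N$ followers and a set $\mathscr L$ of leaders. The follower subgraph has weights $a_{ij}\ge0$ and Laplacian $\mathcal L$. The gain from leader $k$ to follower $i$ is $g_{ik}\ge0$. We put $\mathcal G_k=\operatorname{diag}(g_{ik})$ and $\Psi=\mathcal L+\sum_k\mathcal G_k$.

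\subsection{Problem Formulation}

The followers and leaders obey
\begin{align}
\dot x_i&=A_ix_i+B_i(u_i+\delta_i^a),\qquad y_i=h_i(x)+\delta_i^s,\qquad i\in\mathscr F,\label{fol}\\
\dot x_k&=Sx_k,\qquad k\in\mathscr L.\label{lead}
\end{align}
Here $x_i,x_k\in\R^n$, $u_i\in\R^{m_i}$, and $\delta_i^a,\delta_i^s$ are the actuator and sensor attacks. The symbols $x,u,y,h,\delta^a,\delta^s$ denote the stacked follower quantities, and $A,B$ are the corresponding block diagonal matrices. The sensors of \cite{zuo} are $h_i(x)=x_i$.

\hd{Assumption}{1} Every follower is reachable in $\mathscr G$ from some leader.

\hd{Assumption}{2} Each $(A_i,B_i)$ is controllable, and $B_i$ has full column rank.

\hd{Assumption}{3} For each follower, $S=A_i+B_i\Gamma_i$ for some $\Gamma_i$.

\hd{Assumption}{4} Each $h_i$ is real analytic on $\R^{nN}$. The followers are partitioned into clusters, each strongly connected in $\mathscr G$, and $h_i$ depends only on the states in the cluster of $i$.

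\hd{Remark}{1} For local sensors $h_i(x_i)$, each follower is its own cluster, and Assumption 4 does not restrict the graph. Larger clusters allow relative measurements. We assume that the followers share a clock, know the model of their cluster, and communicate without corruption or delay.

\medskip
The containment error is
\begin{equation}
e=x-x^*,\qquad x^*=\sum_{k\in\mathscr L}(\Psi^{-1}\mathcal G_k\mathbf 1_N)\otimes x_k .
\end{equation}
The target $x^*$ is estimated by the usual compensator
\begin{equation}
\dot\xi_i=S\xi_i+c\Big(\sum_{j\in\mathscr F}a_{ij}(\xi_j-\xi_i)+\sum_{k\in\mathscr L}g_{ik}(x_k-\xi_i)\Big).
\label{comp}
\end{equation}

\hd{Lemma}{1 (\cite{hag,zuo})} Under Assumption 1, the eigenvalues of $\Psi$ have positive real parts, and each $x_i^*$ is a fixed convex combination of the leaders' states. For sufficiently large $c$, $\xi-x^*\to0$.

\medskip
We fix such a $c$. An \emph{envelope} is any nondecreasing function $\varphi:[0,\infty)\to[1,\infty)$.

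\hd{Definition}{1} Fix an envelope $\varphi$, a real $\gamma\ge0$, and $q\in\{0,1,\dots,\infty\}$. A pair of Borel functions $(\delta^s,\delta^a)$ is an \emph{admissible attack} if there are finite constants $K_\alpha$ and $K$ such that, for $t\ge0$,
\begin{align}
\|\delta^s\|_{\alpha,[0,t]}&\le K_\alpha\varphi(t)&&\text{for $\alpha=0$ and each noninteger $\alpha\in(0,\gamma)$},\\
\|(\delta^a)^{(j)}(t)\|&\le K\varphi(t+j)&&\text{for each integer $0\le j\le q$}.\label{act}
\end{align}
In \eqref{act}, derivatives are weak and the bounds hold almost everywhere.

\medskip
The designer knows $(\varphi,\gamma,q)$ but not the constants. The shift by $j$ lets one envelope cover all derivatives when $q=\infty$. For $\gamma=q=0$, all measurable signals bounded by a multiple of $\varphi$ are admissible. The attacks of \cite{zuo} are admissible with $\gamma=q=1$ and $\varphi(t)=1+t$.

\hd{Definition}{2} A \emph{protocol} produces a locally integrable input causally from the measurements, the leaders' states, and a random seed, such as a sequence of coins. For each seed, initial state, and admissible attack, its closed loop must have a unique solution on $[0,\infty)$. This solution must be measurable in the seed and the attack, and causal in the attack.

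An attacker knows the model, the protocol, and the initial state, and produces an admissible attack almost surely. It is \emph{omniscient} if the attack may depend on the whole seed. It is \emph{delayed} if, for some $\Delta>0$ unknown to the designer, the attack on each $[0,t+\Delta]$ depends only on the attacker's own randomness and on the coins tossed before $t$.

\medskip
Thus a delayed attacker may use every signal in the network that is older than $\Delta$.

To see why linear sensors are vulnerable, call a locally absolutely continuous function $d$ a \emph{trajectory} if $\dot d=Ad+Bb$ for some input $b$. When $h(x)=Cx$, the attack $\delta^a=b$, $\delta^s=-Cd$ makes the motion $x+d$ look exactly like the unattacked motion $x$.

\hd{Remark}{2} Correlation does not always prevent this. For two mutually connected integrators with $S=0$ and $h_i=x_i$, the attack $\delta_i^a=1$, $\delta_i^s=-t$ satisfies the assumptions of \cite{zuo}. It shifts both states by $t$ and leaves the measurements unchanged. Hence \cite[Theorem 1]{zuo} needs a further hypothesis. We do not use that theorem.

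\hd{Problem}{1} Given $(\varphi,\gamma,q)$ and one of the two types of attacker, find a protocol and a constant $\bar e$ such that, for every initial state and every attacker of that type,
\begin{equation}
\limsup_{t\to\infty}\|e(t)\|\le\bar e\quad\text{almost surely}.
\end{equation}
The problem is solved \emph{exactly} if $\bar e=0$.\hfill$\blacksquare$

\section{Distributed Attack-Resilient Controller Design}

In this section, we define the critical depth, construct the controller, and prove that its thresholds cannot be improved. Put
\begin{equation}
\mathcal R_{-1}=\{0\},\qquad\mathcal R_\rho=\im[B,AB,\dots,A^\rho B].
\end{equation}
Let $\bar\rho\le n-1$ be the least integer with $\mathcal R_{\bar\rho}=\R^{nN}$. The directions in $\mathcal R_\rho$ are those that the input reaches through at most $\rho+1$ integrations. The displacements that do not change the sensor slopes in these directions form the set
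\begin{equation}
\mathcal P_\rho=\{d:\ Dh(x+d)v=Dh(x)v\ \text{ for all }x\in\R^{nN},\ v\in\mathcal R_\rho\}.
\end{equation}
This is a closed additive subgroup of $\R^{nN}$. Its connected components are therefore cosets of its largest linear subspace $\mathcal N_\rho$. For polynomial $h$ we have $\mathcal P_\rho=\mathcal N_\rho$: if $d\in\mathcal P_\rho$, the polynomial $\theta\mapsto Dh(x+\theta d)v-Dh(x)v$ vanishes on the integers, hence everywhere.

\hd{Definition}{3} The \emph{critical depth} $\rho^*$ is the least $\rho$ such that every trajectory on $[0,\infty)$ with values in $\mathcal P_\rho$ tends to zero. If there is no such $\rho$, then $\rho^*=\infty$.

\medskip
Some $d\ne0$ satisfies $Ad\in\im B$ and is thus a constant trajectory. Since $\mathcal P_{-1}=\R^{nN}$, it follows that $\rho^*\ge0$. The next lemma gives an algebraic test and identifies the variable to be regulated.

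\hd{Lemma}{2} Under Assumption 2, the following are equivalent for each $\rho$.
\begin{enumerate}
\item[(i)] Every trajectory on $[0,\infty)$ with values in $\mathcal P_\rho$ tends to zero.
\item[(ii)] No complex $v\in\mathcal N_\rho\setminus\{0\}$ satisfies $(\lambda I-A)v\in\im B$ with $\re\lambda\ge0$, and no $d\in\mathcal P_\rho\setminus\{0\}$ satisfies $Ad\in\im B$.
\item[(iii)] There is a matrix $L$ such that $LB=I$, the map $(I-BL)A$ is Hurwitz on $\ker L$, and $Ld\equiv0$ for every $\mathcal P_\rho$-valued trajectory $d$ on a nondegenerate interval.
\end{enumerate}

\pf If (ii) fails, then the constant $d$, or the real or imaginary part of $e^{\lambda t}v$, violates (i). If (iii) holds, a $\mathcal P_\rho$-valued trajectory lies in $\ker L$ and satisfies $\dot d=(I-BL)Ad$, which gives (i). It remains to derive (iii) from (ii).

Let $\mathcal V$ be the largest subspace of $\mathcal N_\rho$ with $A\mathcal V\subset\mathcal V+\im B$. Choose $F$ with $(A+BF)\mathcal V\subset\mathcal V$ \cite{won}. By (ii), $A+BF$ is Hurwitz on $\mathcal V$ for every such $F$. Suppose that $0\ne Bg\in\mathcal V$. Replacing $F$ by $F+\theta g(Bg)^T$ preserves the invariance and adds $\theta\|Bg\|^2$ to the trace on $\mathcal V$. This is impossible for large $\theta$, so $\mathcal V\cap\im B=\{0\}$.

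Let $\Pi$ be the quotient map modulo $\mathcal V$, written in coordinates, and let $(\bar A,\bar B)$ be the pair induced by $(A+BF,B)$. It is controllable, and $\bar B$ is injective. Take $P>0$ with
\[
\bar A^TP+P\bar A+I-P\bar B\bar B^TP=0,
\]
and set $L=(\bar B^TP\bar B)^{-1}\bar B^TP\Pi$. Then $LB=I$ and $\mathcal V\subset\ker L$. Let $v\in\ker L$ be an eigenvector of $(I-BL)A$ with eigenvalue $\lambda$, and put $\bar v=\Pi v$. We have $(\lambda I-A)v\in\im B$, hence $(\lambda I-\bar A)\bar v\in\im\bar B$. Since $\bar B^TP\bar v=0$, the Riccati equation yields
\begin{equation}
2(\re\lambda)\,\bar v^*P\bar v=-\|\bar v\|^2.
\label{ric}
\end{equation}
If $\bar v\ne0$, then $\re\lambda<0$. If $\bar v=0$, then $v\in\mathcal N_\rho$, and $\re\lambda<0$ by (ii).

Finally, we show that every $\mathcal P_\rho$-valued trajectory $d$ lies in $\mathcal V$. By continuity, it stays in one coset of $\mathcal N_\rho$. Mollification preserves that coset and the property of being a trajectory, so we may assume that $d$ is smooth. The span of the values of $\dot d$ lies in $\mathcal N_\rho$ and contains the values of $\ddot d$. As $\ddot d-A\dot d\in\im B$, this span lies in $\mathcal V$. For fixed $t$, solve $(A+BF)w=\dot d(t)$ with $w\in\mathcal V$. Then $d(t)-w\in\mathcal P_\rho$ and $A(d(t)-w)\in\im B$. By (ii), $d(t)=w\in\mathcal V$.\epf

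We now describe the controller, assuming $\rho^*<\infty$. By Assumption 4, $\mathcal P_\rho$ is the product of the corresponding groups of the clusters. Property (i) with $\rho=\rho^*$ thus holds for each cluster, and the clusters can be treated separately. Until the end of the proof of Theorem 1, stacked symbols refer to one cluster, and $L$ is given by Lemma 2.

Let the columns of $V$ be a basis of $\mathcal R_{\rho^*}$, each supported on one follower, and put
\begin{equation}
\Phi(x)=Dh(x)V.
\end{equation}
Let $\ell\in\{0,1,\dots,\infty\}$ be such that, in every cluster,
\begin{equation}
\partial^\kappa\Phi(x)=\partial^\kappa\Phi(x')\text{ for all multi-indices }|\kappa|\le\ell
\quad\Longrightarrow\quad x-x'\in\mathcal P_{\rho^*}.
\label{jet}
\end{equation}
By analyticity, $\ell=\infty$ always works. For polynomial sensors of degree at most $D_0\ge2$, $\ell=D_0-2$ works, because the higher derivatives of $\Phi$ are constant. We require
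\begin{equation}
q\ge\max\{\gamma-1,\ \ell\bar\rho\},\qquad\text{with }\infty\cdot0=0.
\label{q}
\end{equation}

The controller has a \emph{deterministic version} for $\gamma>\rho^*$ and a \emph{randomized version} for $\gamma>\rho^*-1/2$. Fix $\alpha$, either zero or a noninteger in $(0,\gamma)$, such that
\begin{equation}
\alpha>\rho^*\quad\text{(deterministic)},\qquad\alpha>\rho^*-\tfrac12\quad\text{(randomized)}.
\label{alpha}
\end{equation}

An \emph{experiment} on a nondegenerate compact interval $I$ applies the input of a smooth trajectory $w$ that vanishes outside the interior of $I$. It then computes an estimate from finitely many samples of $y$ in $I$. During the experiment, $x=z+w$, where $z$ is the motion that would occur without it.

A set of pairs $(z,\delta^s)$ is a \emph{bounded class} if $\|\delta^s\|_{\alpha,I}$ is uniformly bounded on it, and so is $z^{(j)}$ for each integer $0\le j\le q+1$. An \emph{$\eta$-experiment} for a quantity has $\|w\|_{0,I}\le\eta$ and estimates the quantity within $\eta$ for each fixed pair in the class. In the deterministic version, it uses no coins. In the randomized version, it may use fresh coins, and the estimate may fail with probability at most $\eta$.

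Time is divided into stages $[t_\nu,t_{\nu+1}]$, with $t_1=0$ and
\begin{equation}
t_{\nu+1}-t_\nu=T_\nu=\frac1{(1+t_\nu)\big(\varphi(t_\nu+1)+e^{\|S\|(t_\nu+1)}\big)}.
\label{stage}
\end{equation}
If $t_\nu$ were bounded, $T_\nu$ would be bounded away from zero. Hence $t_\nu\to\infty$ and $T_\nu\to0$. In the first half $I_\nu$ of stage $\nu$, the cluster runs a $2^{-\nu}$-experiment for $Lz(t_\nu)=Lx(t_\nu)$ and obtains an estimate $\chi_\nu$. In the second half, it applies the constant input
\begin{equation}
u=\frac2{T_\nu}U_\nu,\qquad U_\nu=L\xi(t_\nu)-\chi_\nu .
\label{pulse}
\end{equation}
The experiment is designed for the bounded class $\mathcal C_\nu$ of pairs on $I_\nu$ satisfying
\begin{equation}
\begin{gathered}
\dot z=Az+B\delta^a,\qquad\|z(t_\nu)\|\le R_\nu,\qquad\|\delta^s\|_{\alpha,I_\nu}\le\nu\varphi(t_\nu+1),\\
\|(\delta^a)^{(j)}\|\le\nu\varphi(t_\nu+1+j)\quad(0\le j\le q),
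\end{gathered}
\label{class}
\end{equation}
where
\begin{equation}
R_\nu=\Big\lceil e^{\|A\|t_\nu}\Big(\nu+\|B\|\nu t_\nu\varphi(t_\nu)+\|B\|\sum_{j<\nu}\|U_j\|\Big)\Big\rceil .
\label{R}
\end{equation}
Each follower applies its own block of the input. At the end of $I_\nu$, the finitely many samples and coins, together with $\xi(t_\nu)$, are relayed within the cluster, so that all its members compute $U_\nu$ and $R_{\nu+1}$. Different clusters exchange only the signals in \eqref{comp}.

The following four lemmas construct the experiment.

\hd{Lemma}{3} For each $\rho\ge0$ there is a constant $C$ with the following property. For $v\in\mathcal R_\rho$ and $0<\tau\le1$, some smooth trajectory $w$ supported in $(-\tau,\tau)$ satisfies $w(0)=v$ and $\|w(t)\|\le C\tau^{-\rho}\|v\|$ for all $t$.

\pf State feedback changes neither the trajectories nor $\mathcal R_\rho$, so we may use the Brunovsk\'y form of each follower \cite{won}. In a chain with coordinates $(f,\dot f,\dots,f^{(m-1)})$, the space $\mathcal R_\rho$ is spanned by the unit vectors of the coordinates $f^{(l)}$ with $l\ge m-1-\rho$. For such a vector, take $f(t)=\omega(t/\tau)t^l/l!$, where $\omega$ is smooth, supported in $(-1,1)$, and equal to one near zero. The value at zero is correct. For $j\le m-1$, we have $f^{(j)}=O(\tau^{l-j})=O(\tau^{-\rho})$. The general case follows by linearity.\epf

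We call a time shift of this trajectory a \emph{kick} to $v$ of half-width $\tau$. Kicks reveal the sensor slopes.

\hd{Lemma}{4} For every bounded class on $I$, every $t_0\in I$, and every $\eta>0$, there is an $\eta$-experiment for $\Phi(z(t_0))$.

\pf Let $0<\varepsilon\le1$ and $r=\lceil\alpha\rceil$. Below, $C$ is independent of $\varepsilon$, $\tau$, and the pair in the class. Take a subinterval containing $t_0$ of length at most $\varepsilon$, and divide it into one piece for each column $v$ of $V$. A piece of length $T$ holds $J=\lfloor T/((r+2)\tau)\rfloor$ slots of length $(r+2)\tau$. Let $s_j$ lie at distance $\tau$ before the end of slot $j$.

At $s_j$, apply a kick to $\varsigma_j\varepsilon\tau^{\rho^*}v$ of half-width $\tau$. Here $\varsigma_j=1$ in the deterministic version, and the $\varsigma_j$ are independent fair signs in the randomized version. The kicks do not overlap, so $\|w\|_{0,I}\le C\varepsilon$ by Lemma 3. Estimate $Dh(z(t_0))v$ by
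\begin{equation}
\hat\Phi_v=\frac1{J\varepsilon\tau^{\rho^*}}\sum_{j=1}^J\varsigma_j\nabla_\tau^ry(s_j).
\label{corr}
\end{equation}
Since $w$ vanishes at $s_j-\tau,\dots,s_j-r\tau$,
\[
\nabla_\tau^ry(s_j)=h\big(z(s_j)+\varsigma_j\varepsilon\tau^{\rho^*}v\big)-h(z(s_j))+n_j,\qquad
n_j=\nabla_\tau^r(h\circ z+\delta^s)(s_j).
\]
By \eqref{q}, $q+1\ge\max\{r,1\}$. Thus $z$ is uniformly Lipschitz, and \eqref{diff} gives $\|n_j\|\le C\tau^\alpha$. Taylor's formula yields
\[
\|\hat\Phi_v-Dh(z(t_0))v\|\le C\varepsilon+\frac1{J\varepsilon\tau^{\rho^*}}\Big\|\sum_j\varsigma_jn_j\Big\|.
\]
The last term is at most $C\tau^{\alpha-\rho^*}/\varepsilon$. In the randomized version, the $n_j$ do not depend on the signs. For small $\tau$, the root mean square of that term is then at most
\[
\frac{C\tau^{\alpha-\rho^*}}{\varepsilon\sqrt J}\le\frac{C'\tau^{\alpha-\rho^*+1/2}}{\varepsilon\sqrt T}.
\]
By \eqref{alpha}, the relevant bound tends to zero with $\tau$. Choose $\varepsilon$ first and then $\tau$, using Chebyshev's inequality and a union bound over the columns in the randomized version.\epf

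\hd{Lemma}{5} For every bounded class on $I=[t_0,t_0']$, every finite $\ell'\le\ell$, and every $\eta>0$, there is an $\eta$-experiment for $(\partial^\kappa\Phi(z(t_0)))_{|\kappa|\le\ell'}$.

\pf Put $\bar q=\ell'\bar\rho$, so that $\bar q\le q$. For small $\varepsilon,\vartheta\in(0,1]$, let $\mu=\varepsilon\vartheta^{\bar\rho}$. To each multi-index $\iota$ with $|\iota|\le\ell'$, assign $\bar q+1$ of the times $t_0+2j\vartheta$, $j\ge1$, using fixed disjoint sets of indices $j$. At each assigned time, apply a kick to the vector $\mu\iota$ of half-width $\vartheta$. By Lemma 3 with $\rho=\bar\rho$, the sum $w_0$ of these kicks is bounded by $C\varepsilon$.

For fixed $\varepsilon$ and $\vartheta$, the pairs $(z+w_0,\delta^s)$ form a bounded class. Apply Lemma 4 to this class on disjoint intervals around the assigned times. We obtain all the values $\Phi(z(t)+\mu\iota)$ at their assigned times within $\vartheta^{\bar q+1}$. The additional motion can be made at most $\varepsilon$, and the total failure probability at most $\eta$.

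The derivative of order $\bar q+1$ of $t\mapsto\Phi(z(t)+\mu\iota)$ is bounded independently of $\varepsilon$ and $\vartheta$. Lagrange extrapolation to $t_0$ has weights independent of $\vartheta$, and therefore gives $\Phi(z(t_0)+\mu\iota)$ within $C\vartheta^{\bar q+1}$. Forward difference quotients of step $\mu$ now give each required derivative within
\[
C\mu+C\vartheta^{\bar q+1}\mu^{-\ell'}\le C\varepsilon+C\vartheta\varepsilon^{-\ell'}.
\]
Choose $\varepsilon$ first and then $\vartheta$.\epf

\hd{Lemma}{6} For every bounded class on $I=[t_0,t_0']$ in which each $z$ is a trajectory, and every $\eta>0$, there is an $\eta$-experiment for $Lz(t_0)$.

\pf Let $\mathcal K$ be the uniform closure of the motions $z$ in the class. It is compact by the Arzel\`a--Ascoli theorem. Its elements are Lipschitz trajectories, since the relation $z(t)-z(t_0)-\int_{t_0}^tAz\in\im B$ survives uniform limits.

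Consider the compact set of pairs $(z,z')\in\mathcal K^2$ with $\|L(z-z')(t_0)\|\ge\eta$. For each such pair, Lemma 2(iii) gives a time $t\in[t_0,t_0')$ with $z(t)-z'(t)\notin\mathcal P_{\rho^*}$. By \eqref{jet}, $\partial^\kappa\Phi(z(t))\ne\partial^\kappa\Phi(z'(t))$ for some $|\kappa|\le\ell$. This is an open condition on the pair. By compactness, there are a finite list $\Xi(z)$ of such derivative values and a number $\eta'>0$ such that, on $\mathcal K^2$,
\begin{equation}
\|\Xi(z)-\Xi(z')\|\le3\eta'\quad\Longrightarrow\quad\|L(z-z')(t_0)\|<\eta.
\label{sep}
\end{equation}

Choose a finite set $\mathcal K_0\subset\mathcal K$ whose image under $\Xi$ is $\eta'$-dense in $\Xi(\mathcal K)$. Lemma 5, used on finitely many disjoint intervals, gives an estimate $\hat\Xi$ within $\eta'$ of $\Xi(z)$, with motion and failure probability at most $\eta$. Select $z'\in\mathcal K_0$ minimizing $\|\Xi(z')-\hat\Xi\|$, and output $Lz'(t_0)$. The minimum is at most $2\eta'$, so \eqref{sep} applies.\epf

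The controller is now fully defined, and we can state the first main result.

\hd{Theorem}{1} Consider the MAS \eqref{fol}, \eqref{lead} under Assumptions 1--4. Suppose that $\rho^*<\infty$ and that \eqref{q} holds. For every envelope $\varphi$, the distributed protocol \eqref{comp}, \eqref{stage}--\eqref{R} solves Problem 1 exactly
\begin{enumerate}
\item[(a)] against omniscient attackers, in its deterministic version, if $\gamma>\rho^*$;
\item[(b)] against delayed attackers, in its randomized version, if $\gamma>\rho^*-1/2$.
\end{enumerate}

\pf Each stage uses finitely many samples and a bounded input, and $t_\nu\to\infty$. Hence the closed loop is well posed. We first show that
\begin{equation}
\chi_\nu-Lx(t_\nu)\to0\quad\text{almost surely}.
\label{est}
\end{equation}
A completed experiment has no effect on the state. By variation of constants and \eqref{R}, $\|x(t_\nu)\|\le R_\nu$ whenever $\nu\ge\max\{\|x(0)\|,K\}$. This is true whether or not the earlier estimates were accurate. Thus the actual pair $(z,\delta^s)$ belongs to $\mathcal C_\nu$ for all large $\nu$, which proves \eqref{est} in case (a).

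In case (b), $T_\nu\le\Delta$ for all large $\nu$. The pair $(z,\delta^s)$ on $I_\nu$ and the number $R_\nu$ are then determined before the coins of stage $\nu$ are tossed. Conditioning on them shows that the event
\[
\{(z,\delta^s)\in\mathcal C_\nu\ \text{ and }\ \|\chi_\nu-Lx(t_\nu)\|>2^{-\nu}\}
\]
has probability at most $2^{-\nu}$. The Borel--Cantelli lemma gives \eqref{est}.

Fix an outcome for which \eqref{est} holds and the attack is admissible. Let $w$ be the motion caused by all experiments, so that $w\to0$ and $w(t_\nu)=0$. Let $u^c$ be the input \eqref{pulse}, extended by zero to the first halves of the stages. Put $\tilde e=e-w$, $\sigma=L\tilde e$, and $\zeta=\tilde e-B\sigma\in\ker L$. By Assumption 3, with $\Gamma=\operatorname{diag}(\Gamma_i)$,
\begin{align}
\dot\sigma&=LA\tilde e+u^c+\delta^a-\Gamma x^*,\label{sig}\\
\dot\zeta&=(I-BL)A\zeta+(I-BL)AB\sigma.\label{zet}
\end{align}
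Lemma 1 and \eqref{est} give $U_\nu=-\sigma(t_\nu)+o(1)$. By \eqref{stage}, the integral of $\|\delta^a-\Gamma x^*\|$ over stage $\nu$ tends to zero. Let $E(t)=\sup_{s\le t}\|\tilde e(s)\|$. Integrating \eqref{sig} within stage $\nu$ yields
\[
\sigma(t)=(1-f(t))\sigma(t_\nu)+o(1)+O(T_\nu E(t)),
\]
where $f(t)\in[0,1]$ is the fraction of the second half that has elapsed. The first term vanishes at the end of each stage. Using the resulting bound from stage $\nu-1$ for $\sigma(t_\nu)$, we obtain
\begin{equation}
\|\sigma(t)\|\le o(1)\,(1+E(t))\quad\text{as }t\to\infty.
\label{small}
\end{equation}

By \eqref{zet} and Lemma 2(iii), there are constants $C,a>0$ such that, for all $t\ge t_0$,
\begin{equation}
\|\tilde e(t)\|\le Ce^{-a(t-t_0)}\|\tilde e(t_0)\|+C\sup_{t_0\le s\le t}\|\sigma(s)\|.
\label{iss}
\end{equation}
For large $t_0$, \eqref{small} and \eqref{iss} give $E(t)\le(1+C)E(t_0)+\frac12(1+E(t))$. Thus $E$ is bounded. Then $\sigma\to0$ by \eqref{small}, and $\tilde e\to0$ by \eqref{iss}. Therefore $e=\tilde e+w\to0$ in every cluster.\epf

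The second main result is the converse. Stacked symbols again refer to the whole network.

\hd{Theorem}{2} Consider the MAS \eqref{fol}, \eqref{lead} under Assumptions 1--4. Suppose that
\begin{enumerate}
\item[(a)] the attackers are omniscient and $\gamma\le\rho^*$, or
\item[(b)] the attackers are delayed and $\gamma\le\rho^*-1/2$.
\end{enumerate}
There is an envelope $\varphi_0$ such that, for every $\varphi\ge\varphi_0$ and every $q$, no protocol solves Problem 1, even with centralized information. If $h$ is polynomial, $\varphi_0$ can be taken exponential. For polynomial $h$ in case (b), every protocol moreover has $\mathbb P(e\to0)=0$ for some initial state and some attack independent of its seed.

\pf Put $\rho=\lceil\gamma\rceil-1$ in case (a) and $\rho=\lceil\gamma-1/2\rceil$ in case (b). Then $\rho<\rho^*$. By Lemma 2(ii), there is a $\mathcal P_\rho$-valued trajectory of the form $d(t)=\re(e^{\lambda t}v)$, possibly constant, that does not tend to zero. Its input $b$ has the same form, so $\|b^{(j)}(t)\|\le Ce^{|\lambda|(t+j)}$ for all $j$. Place all leaders at the origin, so that $e=x$.

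Call a real number $\theta$ \emph{allowed} if $\theta d$ takes values in $\mathcal P_\rho$. All integers are allowed, and all real numbers are allowed if $h$ is polynomial. Define
\[
\psi_0^\theta(t,x)=h(x)-h(x-\theta d(t)),\qquad
\psi_{j+1}^\theta=\partial_t\psi_j^\theta+(D_x\psi_j^\theta)Ax .
\]
For allowed $\theta$ and $0\le j\le\rho$, we claim that $D_x\psi_j^\theta$ vanishes on $\mathcal R_{\rho-j}$. For $j=0$, this is the definition of $\mathcal P_\rho$. If it holds for $j$ and $v'\in\mathcal R_{\rho-j-1}$, then
\[
(D_x\psi_{j+1}^\theta)v'=\partial_t\big[(D_x\psi_j^\theta)v'\big]+D_x\big[(D_x\psi_j^\theta)v'\big]Ax+(D_x\psi_j^\theta)Av'=0,
\]
because $v'$ and $Av'$ lie in $\mathcal R_{\rho-j}$. In particular, $(D_x\psi_j^\theta)B=0$. Along every trajectory $x$, whatever its input,
\begin{equation}
\frac{\mathrm d}{\mathrm dt}\psi_j^\theta(t,x(t))=\psi_{j+1}^\theta(t,x(t)),\qquad0\le j\le\rho .
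\label{chain}
\end{equation}
Thus no probing, however fast, makes the signal $\psi_0^\theta(t,x(t))$ rougher than $C^{\rho+1}$.

For integers $\nu\ge1$, put
\[
\Lambda_\nu=\nu\Big(1+\max\big\{\|\psi_j^\theta(t,x)\|:\ j\le\rho+1,\ |\theta|\le\nu,\ 0\le t\le\nu,\ \|x\|\le\nu\big\}\Big).
\]
For $t\in[\nu-1,\nu)$, let $\Lambda(t)=\Lambda_\nu$ and $\varphi_0(t)=e^{|\lambda|t}+\nu^{\rho+2}\Lambda_\nu$. For polynomial $h$, this envelope is bounded by an exponential. For fixed $\theta$ and any bounded trajectory $x$,
\begin{equation}
\|\psi_j^\theta(t,x(t))\|\le\Lambda(t)/t\quad\text{for }j\le\rho+1\text{ and all large }t.
\label{mask}
\end{equation}

\emph{Case (a).} Suppose that a protocol solves Problem 1. Fix an integer $\theta$ with
\begin{equation}
|\theta|\limsup_{t\to\infty}\|d(t)\|>2\bar e.
\label{theta}
\end{equation}
Let $x$ be the unattacked solution from $x(0)=0$. Almost surely, $\limsup\|x\|\le\bar e$. For the same seed, consider the initial state $-\theta d(0)$ and the attack
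\[
\delta^a=-\theta b,\qquad\delta^s(t)=\psi_0^\theta(t,x(t)).
\]
Since $\gamma\le\rho+1$, this attack is admissible by \eqref{chain} and \eqref{mask}. The motion $x-\theta d$ produces the measurement $h(x)$, hence the same input, and is therefore the attacked solution. So $\limsup\|x-\theta d\|\le\bar e$ as well, contradicting \eqref{theta}.

\emph{Case (b).} The attacker cannot compute $\psi_0^\theta(t,x(t))$, but it can hide this signal in noise. Let $W$ be a standard Brownian motion of the dimension of $y$, independent of the seed. Write $\mathcal I$ for integration from time zero, and set
\[
Z[W]=\mathcal I^\rho\Big(\int_0^{\,\cdot}\Lambda\,\mathrm dW\Big),\qquad
\pi_\theta(t)=\sum_{j=0}^\rho\psi_j^\theta(0,\theta d(0))\frac{t^j}{j!}.
\]
As $\Lambda$ is piecewise constant, $Z$ is defined path by path. For allowed $\theta$, \emph{scenario $\theta$} is
\begin{equation}
x(0)=\theta d(0),\qquad\delta^a=\theta b,\qquad\delta^s=Z[W]-\pi_\theta .
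\end{equation}

We check that this attack is admissible. For $0<\beta<1/2$, the $\beta$-H\"older seminorms of $W$ on the intervals $[\nu-1,\nu]$ are identically distributed, and have finite mean by Kolmogorov's criterion \cite{rev}. They are therefore $O(\nu)$ almost surely. It follows that $\|Z[W]\|_{\rho+\beta,[0,\nu]}=O(\nu^{\rho+2}\Lambda_\nu)$. This suffices, because $\gamma\le\rho+1/2$.

Let $x$ be the solution in scenario $\theta$, and put
\[
g(t)=\psi_{\rho+1}^\theta(t,x(t))/\Lambda(t),\qquad W'=W+\mathcal Ig .
\]
By \eqref{chain} and Taylor's formula, $\psi_0^\theta(t,x(t))=\pi_\theta(t)+\mathcal I^{\rho+1}(\Lambda g)(t)$. Hence
\begin{equation}
y=h(x)+Z[W]-\pi_\theta=h(x-\theta d)+Z[W'].
\label{same}
\end{equation}
Whenever $Z[W']$ is admissible, $x-\theta d$ is thus the solution of scenario $0$ with the same seed and with $W'$ in place of $W$.

The process $g$ is adapted to the filtration generated by the whole seed and the past of $W$. By \eqref{mask}, $\int_0^\infty\|g\|^2<\infty$ whenever $x$ is bounded. Let $g_m$ equal $g$ until $\int_0^t\|g\|^2$ reaches the integer $m$, and zero afterwards. Novikov's condition holds for $g_m$ on $[0,\infty]$. By Girsanov's theorem \cite{rev}, there is an equivalent probability measure under which the seed keeps its law and $W+\mathcal Ig_m$ is a Brownian motion independent of it. On the event that $x$ is bounded, $g_m=g$ for some $m$. Consequently, on this event, the pair consisting of the seed and $W'$ almost surely avoids any given null set of the original law of the seed and $W$. With \eqref{same}, this gives, for every $\bar e\ge0$,
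\begin{equation}
\mathbb P_\theta\big(\limsup\|x\|\le\bar e\big)>0
\quad\Longrightarrow\quad
\mathbb P_0\big(\limsup\|x+\theta d\|\le\bar e\big)>0,
\label{transfer}
\end{equation}
where the subscript indicates the scenario.

If the protocol solves Problem 1, choose $\theta$ as in \eqref{theta}. The left side of \eqref{transfer} holds, and $\limsup\|x\|\le\bar e$ almost surely in scenario $0$. The right side of \eqref{transfer} then contradicts \eqref{theta}.

Finally, let $h$ be polynomial and the protocol arbitrary. The events $\{x+\theta d\to0\}$, $\theta\in\R$, are pairwise disjoint, so only countably many have positive probability in scenario $0$. By \eqref{transfer} with $\bar e=0$, $\mathbb P_\theta(x\to0)=0$ for every other $\theta$.\epf

\hd{Remark}{3} Subject to \eqref{q}, Problem 1 is solvable for every envelope if and only if $\gamma>\rho^*$ for omniscient attackers, and if and only if $\gamma>\rho^*-1/2$ for delayed attackers. A reaction delay thus costs the attacker half a derivative, whatever its length. Moreover, whenever a uniform ultimate bound is achievable for every envelope, so is exact containment. For polynomial sensors, solvability for all exponential envelopes already implies solvability for every envelope.

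\hd{Remark}{4} The injection must be added after the sensor nonlinearity. An attacker who overwrites a reading cancels $h_i(x(t))$ instantly, and falls under Theorem 2(a) with $\gamma=0$. Also, Theorem 1 is a solvability result. Its probing motion vanishes, but its input amplitudes and sampling rates grow without bound, and the search in Lemma 6 may be large.

\section{Illustrative Examples}

In this section, we compute the critical depth for several classes of networks. For affine sensors, $\mathcal P_\rho=\R^{nN}$ for all $\rho$, so $\rho^*=\infty$, regardless of the number of sensors.

For quadratic sensors, we may take $\ell=0$, and \eqref{q} allows $q=0$ when $\gamma\le1$. Let $Q_l$ be the Hessians of the components of $h$. Stack the matrices $(A^jB)^TQ_l$, for all $l$ and $0\le j\le\rho$, into $C_\rho$. Then $\mathcal P_\rho=\ker C_\rho$. By Lemma 2, $\rho^*$ is the least $\rho$ such that
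\begin{equation}
\begin{bmatrix}\lambda I-A&B\\C_\rho&0\end{bmatrix}\text{ has full column rank for all }\re\lambda\ge0.
\label{rank}
\end{equation}

\hd{Corollary}{1} Let Assumptions 1--3 hold. Then $\rho^*=0$ in each of the following cases.
\begin{enumerate}
\item[(a)] Each follower has the scalar sensor $h_i=x_i^TP_ix_i$, where $P_i>0$ solves $A_i^TP_i+P_iA_i+I-P_iB_iB_i^TP_i=0$.
\item[(b)] Each follower has at least two local quadratic sensors, with Hessians outside a set of Lebesgue measure zero.
\end{enumerate}
In both cases, for every envelope and measurable actuator attacks, Problem 1 is exactly solvable against delayed attackers with $\gamma=0$, and against omniscient attackers with any $\gamma>0$.

\pf The test \eqref{rank} splits over the followers, so we consider one and omit its index. In case (a), let $v\ne0$ satisfy $B^TPv=0$ and $(\lambda I-A)v\in\im B$. The calculation \eqref{ric} gives $\re\lambda<0$.

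In case (b), $B^TQ_1B$ is invertible for almost every $Q_1$. Put $L_1=(B^TQ_1B)^{-1}B^TQ_1$. A vector $v$ violating the test is an eigenvector of $(I-BL_1)A$ in $\ker L_1$ with $B^TQ_2v=0$. There are finitely many such eigenspaces. Each lies in a space $\{v:(\lambda I-A)v\in\im B\}$, whose dimension is $m=\operatorname{rank}B$ by controllability. Since $\ker L_1$ complements $\im B$, the restriction of $B^TQ_2$ to $\ker L_1$ ranges over all linear maps into $\R^m$ as $Q_2$ ranges over symmetric matrices. Injectivity on a given eigenspace therefore fails only on the zero set of a nonzero polynomial in $Q_2$. The last assertion follows from Theorem 1.\epf

In case (a), we may take $V=B$ and $L=(B^TPB)^{-1}B^TP$. Then $Lx$ is a linear function of $\Phi(x)=2x^TPB$, and the whole estimator reduces to the correlation \eqref{corr}. For $n\ge2$, case (b) covers almost every quadratic distortion of the full-state sensor $h_i=x_i$, however small.

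\hd{Example}{1} The followers in the numerical example of \cite{zuo} are of three controllable types,
\[
(A_i,B_i)=\left(\begin{bmatrix}2&-3\\4&-4\end{bmatrix},\begin{bmatrix}1\\3\end{bmatrix}\right),\quad
\left(\begin{bmatrix}2&0\\3&3\end{bmatrix},\begin{bmatrix}-1\\-2\end{bmatrix}\right),\quad
\left(\begin{bmatrix}-5&2\\4&-3\end{bmatrix},\begin{bmatrix}2\\-1\end{bmatrix}\right).
\]
With $h_i=x_i$, we have $\rho^*=\infty$. With $h_i=\|x_i\|^2$, the matrix in \eqref{rank} for $\rho=0$ loses rank at $\lambda=v^TA_iv/\|v\|^2$, where $v\perp B_i$. These values are $1.1$, $1$, and $-1$, so the test fails. Since $\mathcal P_1=\{0\}$, we obtain $\rho^*=1$. With the sensors of Corollary 1(a), $\rho^*=0$.

\hd{Example}{2} Consider vehicles whose positions obey $p_i^{(m)}=u_i+\delta_i^a$, with leaders obeying $p_k^{(m)}=0$. They measure squared distances along the edges of a sensing graph whose nodes are followers and fixed, known beacons. Suppose that every follower is connected to a beacon in this graph, that followers joined by an edge communicate in both directions, and that Assumption 1 holds.

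For $\rho<m-1$, vectors in $\mathcal R_\rho$ have no position component, so $\mathcal P_\rho$ is the whole space. For $d\in\mathcal P_{m-1}$, the position components agree along sensing edges and vanish next to a beacon. They therefore all vanish, and the only trajectory in $\mathcal P_{m-1}$ is zero. Hence $\rho^*=m-1$, and every finite critical depth occurs.

For double integrators, $\rho^*=1$. Delayed attacks with $\gamma=1$, which include sensor attacks with bounded derivatives, are defeated for every envelope and for measurable actuator attacks. For large exponential envelopes, an omniscient attacker with $\gamma=1$ cannot be defeated. Neither can an attacker with $\gamma=1/2$ that observes nothing.

\section{Conclusion}

We have determined when controllable heterogeneous linear MAS with analytic sensors and intact communication can achieve containment under additive attacks on every sensor and actuator, for every prescribed growth envelope. When the actuator attack satisfies \eqref{q}, the H\"older exponent of the sensor attack must exceed the critical depth for omniscient attackers, and the critical depth minus one half for delayed attackers. Above these thresholds, a distributed protocol drives the error to zero. At or below them, no protocol guarantees a uniform ultimate bound for large envelopes. The exact condition remains open for actuator attacks rougher than \eqref{q} allows, for nonlinear agent dynamics, and under limits on input bandwidth.

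\end{document}
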